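\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SCV}{\operatorname{SCV}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\vH}{v^{\mathrm H}}
\newcommand{\rhoH}{\rho^{\mathrm H}}

\title{\textbf{Harmonic Matrix-Exponential Distributions\\ from a Smooth Window}}
\author{Claude}
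\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A harmonic matrix-exponential distribution of degree $L$ has as its density an exponentially damped nonnegative trigonometric polynomial of degree at most $L$, and its order is at most $N=2L+1$. Battagliola and Peralta proved that the infimum of the squared coefficient of variation (SCV) over this family is at most $(1+o(1))N^{-2}$ as $L\to\infty$. We give a shorter proof, which wraps a band-limited random variable around the circle and uses Plancherel's identity and Markov's inequality. We also recover their eigenvalue characterization of the infimum, and its equality with the infimum over cosine-square products, from one induction on the degree. A separate argument shows that the asymptotic constant one is sharp within the harmonic family, a question they left open.
\end{abstract}

\paragraph{Keywords.}
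Concentrated matrix-exponential distributions; squared coefficient of variation; band-limited laws; nonnegative trigonometric polynomials.

\paragraph{Mathematics Subject Classification (2020).}
Primary 60E05. Secondary 42A05, 60E10.

\section{Introduction}\label{sec:introduction}

Many quantities attached to a stochastic process are easier to compute at an independent random time than at a fixed one. The accuracy of this substitution depends on the squared coefficient of variation (SCV) of the random time, that is, its variance divided by its squared mean. A phase-type clock with $N$ phases has SCV at least $1/N$, with equality for the Erlang law \cite{AS}.

Matrix-exponential (ME) clocks can do better. These are the laws on $[0,\infty)$ with a rational Laplace transform, and their order is the degree of its denominator \cite[Chapter~4]{BN}. The concentrated ME (CME) densities of Horv\'ath, S\'af\'ar, Telek and Z\'amb\'o \cite{HSTZ} are, after a change of time scale, proportional to
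\begin{equation}\label{eq:classical}
  \e^{-\beta z}\prod_{j=1}^{L}\cos^2\!\left(\frac{z-\phi_j}{2}\right),
  \qquad z\geq0,
\end{equation}
with $\beta>0$ and $\phi_j\in\R$. They have order at most $N=2L+1$ and were optimized numerically at high orders in \cite{HHT}.

Battagliola and Peralta obtained an explicit family with SCV of order $(\log N)^3/N^2$ by damping powers of the Fej\'er kernel \cite{BPfree}. In \cite{BP} they studied the infimum $\vH_L$ of the SCV when the product in \eqref{eq:classical} is replaced by any nonzero nonnegative trigonometric polynomial of degree at most $L$. They characterized $\vH_L$ through a two-parameter eigenvalue problem, showed that it is also the infimum over \eqref{eq:classical}, and proved
\begin{equation}\label{eq:main}
  \limsup_{L\to\infty}\,(2L+1)^2\vH_L\leq1.
\end{equation}
Their proof of \eqref{eq:main}, the only one known to us, divides the degree between a sine-weighted polynomial and a cosine power. It then separates a geometric number of periods, computes a circular moment from the discrete Laplacian, compares chord length with arc length, and balances the cosine power against the damping.

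Our main contribution is a proof of \eqref{eq:main} that needs none of these steps. Call a random variable $X$ \emph{band-limited} if its characteristic function vanishes outside $(-1,1)$. Then $X/L$, reduced modulo $2\pi$, has a trigonometric polynomial of degree less than $L$ as its density. With $\beta=\log L$, the damping varies by only a fixed power of $L$ over a period, so a single high moment of $X$ suffices to control its effect. This yields the mean, variance and SCV conclusions of \cite[Theorem~4.3]{BP} for a different explicit sequence of clocks. The peak may now move with $L$, so one sequence gives \eqref{eq:main} without an iterated limit.

We add two complements. First, the finite-order results \cite[Theorem~3.2 and Corollary~3.4]{BP} follow together from a short induction, without Fej\'er--Riesz factorization or extreme rays. Second, $(2L+1)^2\vH_L$ converges to one, which answers the question in \cite[Section~6]{BP}.

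Several ingredients are borrowed. Logarithmic damping comes from \cite{BPfree,BP}, and the sine profile and the relative quadratic loss are used in \cite{BP}. The least variance of a band-limited law is $\pi^2$, and the extremal law is generated by a sine arch; this goes back to Bohman \cite{Bohman}, see also \cite{EGR}. Wrapping a band-limited density is a classical use of Poisson summation, and it is standard that smooth windows give well-localized trigonometric kernels; see, for example, \cite[Section~3]{KP}.

Section~\ref{sec:clocks} fixes notation and Section~\ref{sec:finite} treats finite orders. Section~\ref{sec:large} contains the whole proof of \eqref{eq:main}, which can be read directly after Definition~\ref{def:family}. Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:discussion} comments on the results.

\section{Harmonic clocks and quadratic loss}\label{sec:clocks}

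We follow the notation of \cite{BP}. For a nonnegative kernel $f$ on $[0,\infty)$ whose moments of orders $0$, $1$ and $2$ are finite and positive, put
\[
  m_r(f)=\int_0^\infty z^rf(z)\dd z,
  \qquad
  \SCV(f)=\frac{m_0(f)m_2(f)}{m_1(f)^2}-1.
\]
We also write $\SCV(Z)$ for this number when $Z$ has density proportional to $f$.

\begin{definition}[Harmonic CME family]\label{def:family}
Let $\Tcal_L^+$ consist of the trigonometric polynomials $T(z)=\sum_{|k|\leq L}c_k\e^{\ii kz}$ that are real and nonnegative on $\R$. For $\beta>0$, let $\Hcal_L(\beta)$ consist of the kernels $\e^{-\beta z}T(z)$, $z\geq0$, with nonzero envelope $T\in\Tcal_L^+$. Set
\[
  \vH_L=\inf_{\beta>0}\ \inf_{f\in\Hcal_L(\beta)}\SCV(f).
\]
\end{definition}

The relative quadratic loss of $f$ at $\theta>0$ is
\[
  R_\theta(f)=\frac{\int_0^\infty(z-\theta)^2f(z)\dd z}{\theta^2m_0(f)}
  =1-\frac{2m_1(f)}{\theta\,m_0(f)}+\frac{m_2(f)}{\theta^2m_0(f)}.
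\]
This quadratic in $1/\theta$ is smallest at $\theta=m_2(f)/m_1(f)$, so
\begin{equation}\label{eq:loss}
  \min_{\theta>0}R_\theta(f)=1-\frac{m_1(f)^2}{m_0(f)m_2(f)}
  =\frac{\SCV(f)}{1+\SCV(f)}.
\end{equation}

\section{Finite-order reduction}\label{sec:finite}

Both finite-order results rest on the fact that every envelope is a mixture of cosine-square products. Representations by polynomials with a full set of real zeros are classical \cite{KS}, and the version we need has a direct proof.

\subsection{Mixtures of cosine-square products}

Let $\Ccal_L$ be the set of products $\prod_{j=1}^L\cos^2((z-\phi_j)/2)$ with real offsets, where $\Ccal_0=\{1\}$.

\begin{lemma}\label{lem:mixture}
Every $T\in\Tcal_L^+$ is a finite nonnegative linear combination of elements of $\Ccal_L$.
\end{lemma}

\begin{proof}
We use induction on $L$, the case $L=0$ being clear. Let $T$ attain its minimum $c\geq0$ at $a$. Then $T-c$ and its derivative vanish at $a$, so $\e^{\ii Lz}(T(z)-c)$, as a polynomial in $\e^{\ii z}$, is divisible by $(\e^{\ii z}-\e^{\ii a})^2=-4\e^{\ii(z+a)}\sin^2((z-a)/2)$. Hence $T(z)-c=T_1(z)\sin^2((z-a)/2)$, where $T_1$ is a trigonometric polynomial of degree at most $L-1$, nonnegative by continuity. Therefore
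\[
  T(z)=c\,\cos^2\!\left(\frac{z-a}{2}\right)
  +\bigl(c+T_1(z)\bigr)\cos^2\!\left(\frac{z-a-\pi}{2}\right).
\]
Apply the induction hypothesis to $c$ and $c+T_1$.
\end{proof}

\subsection{The eigenvalue characterization}

For $\bm p=(p_0,\ldots,p_L)^\top\in\mathbb C^{L+1}$, write $T_{\bm p}(z)=|\sum_{k=0}^Lp_k\e^{\ii kz}|^2$. Termwise integration gives
\begin{equation}\label{eq:toeplitz}
  m_r(\e^{-\beta z}T_{\bm p})=\overline{\bm p}^\top M_r(\beta)\bm p,
  \qquad
  [M_r(\beta)]_{jk}=\frac{r!}{\{\beta-\ii(k-j)\}^{r+1}},\quad 0\leq j,k\leq L.
\end{equation}
These matrices are Hermitian, and $M_0(\beta)$ is positive definite because $T_{\bm p}\not\equiv0$ for $\bm p\neq0$. For $\beta,\theta>0$, let $\lambda_L(\beta,\theta)$ be the least eigenvalue $\lambda$ of the problem
\[
  \{M_2(\beta)-2\theta M_1(\beta)+\theta^2M_0(\beta)\}\bm p=\lambda\,\theta^2M_0(\beta)\bm p.
\]

\begin{theorem}[Battagliola and Peralta]\label{thm:finite}
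Let $L\geq0$ and $\rhoH_L=\inf_{\beta,\theta>0}\lambda_L(\beta,\theta)$. Then
\[
  \vH_L=\frac{\rhoH_L}{1-\rhoH_L}
  =\inf_{\beta>0,\ T\in\Ccal_L}\SCV(\e^{-\beta z}T).
\]
\end{theorem}

\begin{proof}
Since $\cos^2((z-\phi)/2)=|\e^{\ii z}+\e^{\ii\phi}|^2/4$, we have
\[
  \Ccal_L\subseteq\{T_{\bm p}:\bm p\neq0\}\subseteq\Tcal_L^+\setminus\{0\}.
\]
Fix $\beta$ and $\theta$. The loss $R_\theta$ of a mixture is a weighted average of the losses of its components. By Lemma~\ref{lem:mixture}, $R_\theta(\e^{-\beta z}T)$ therefore has the same infimum over all three sets. By \eqref{eq:toeplitz} and the Rayleigh principle, the infimum over the middle set is $\lambda_L(\beta,\theta)$. Now take the infimum over $\theta$ and $\beta$, and use \eqref{eq:loss} together with the fact that $v\mapsto v/(1+v)$ is continuous and strictly increasing.
\end{proof}

\section{Large-order concentration}\label{sec:large}

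We first build an envelope with a small second moment and very little mass away from its peak, and then shift and damp it. Throughout, $L\geq3$ and $\eta=L^{-1/2}$. Limits are taken as $L\to\infty$, and implied constants are absolute.

\subsection{A wrapped band-limited law}

Put $\varepsilon=1/\log L$ and flatten the ends of the sine arch by setting
\[
  \varphi(x)=\sin(\pi x)\exp\!\left(-\frac{\varepsilon}{\sin(\pi x)}\right),\qquad 0<x<1,
\]
with $\varphi=0$ elsewhere. Writing $\|\cdot\|$ for the norm of $L^2(\R)$, define
\[
  \chi(t)=\frac1{\|\varphi\|^2}\int_\R\varphi(x)\varphi(x+t)\dd x,
  \qquad
  K_L(u)=\frac1{2\pi}\sum_{|k|<L}\chi(k/L)\,\e^{-\ii ku}.
\]

\begin{lemma}\label{lem:window}
The polynomial $K_L$ belongs to $\Tcal_L^+$, has integral one over each period, and satisfies
\begin{equation}\label{eq:window}
  \int_{-\pi}^{\pi}u^2K_L(u)\dd u\leq\frac{\pi^2+o(1)}{L^2},
  \qquad
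  \int_{\eta\leq|u|\leq\pi}K_L(u)\dd u=O(L^{-9}).
\end{equation}
\end{lemma}

\begin{proof}
On $(0,1)$ we have $\varphi(x)=\varepsilon g(\sin(\pi x)/\varepsilon)$, where $g(t)=t\e^{-1/t}$. Each derivative of $g$ is $\e^{-1/t}$ times a polynomial in $1/t$, so it is bounded on $(0,\infty)$ and tends to zero as $t\downarrow0$. Also, $g'(t)=(1+1/t)\e^{-1/t}\in(0,1)$. Thus $\varphi$ is smooth on $\R$, and bounded convergence and the chain rule give
\[
  \|\varphi\|^2\longrightarrow\frac12,\qquad
  \|\varphi'\|^2\leq\int_0^1\pi^2\cos^2(\pi x)\dd x=\frac{\pi^2}2,\qquad
  \|\varphi^{(10)}\|^2=O(\varepsilon^{-18})=O(L).
\]
Let $X$ have density $|\widehat\varphi(\xi)|^2/(2\pi\|\varphi\|^2)$, where $\widehat\varphi(\xi)=\int\varphi(x)\e^{-\ii\xi x}\dd x$. By Plancherel's identity, $X$ has characteristic function $\chi$ and $\E[X^{2j}]=\|\varphi^{(j)}\|^2/\|\varphi\|^2$. Hence
\[
  \E[X^2]\leq\pi^2+o(1),\qquad \E[X^{20}]=O(L).
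\]
Let $U\in[-\pi,\pi)$ be $X/L$ reduced modulo $2\pi$. For integer $k$ we have $\E[\e^{\ii kU}]=\chi(k/L)$, which is zero when $|k|\geq L$ because $\varphi$ vanishes outside $(0,1)$. So $K_L$ is the density of $U$. Since $|U|\leq|X|/L$, we obtain $\E[U^2]\leq\E[X^2]/L^2$ and, by Markov's inequality,
\[
  \Pr(|U|\geq\eta)\leq\Pr(|X|\geq\sqrt L)\leq L^{-10}\,\E[X^{20}]=O(L^{-9}).\qedhere
\]
\end{proof}

\subsection{The damped clock}

\begin{theorem}[Smooth-window construction]\label{thm:construction}
Choose any $\vartheta_L\in[\eta,2\pi-\eta]$, and let $Z_L$ have density proportional to the kernel $L^{-z}K_L(z-\vartheta_L)\in\Hcal_L(\log L)$. Then
\begin{equation}\label{eq:second-moment}
  \limsup_{L\to\infty}L^2\,\E[(Z_L-\vartheta_L)^2]\leq\pi^2.
\end{equation}
In particular, if $\vartheta_L\to\vartheta\in(0,2\pi]$, then
\[
  \E[Z_L]\longrightarrow\vartheta,\qquad
  \limsup_{L\to\infty}L^2\Var(Z_L)\leq\pi^2,\qquad
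  \limsup_{L\to\infty}\,(2L+1)^2\SCV(Z_L)\leq\frac{4\pi^2}{\vartheta^2}.
\]
\end{theorem}

\begin{proof}
Substituting $u=z-\vartheta_L$ gives
\[
  \E[(Z_L-\vartheta_L)^2]
  =\frac{\int_{-\vartheta_L}^\infty u^2L^{-u}K_L(u)\dd u}
        {\int_{-\vartheta_L}^\infty L^{-u}K_L(u)\dd u}.
\]
On $|u|\leq\eta$ we have $L^{-u}=1+o(1)$ uniformly. By \eqref{eq:window}, this range contributes $1+o(1)$ to the denominator and at most $(\pi^2+o(1))/L^2$ to the numerator. The other values of $u$ can only increase the denominator.

The range $u\geq\pi$ contributes $O(L^{-\pi})$ to the numerator, because $K_L$ has mass one on each period.

What remains lies in $[-2\pi+\eta,-\eta]\cup[\eta,\pi]$. There $u^2L^{-u}\leq4\pi^2L^{2\pi}$, while $K_L$ has mass $O(L^{-9})$ by \eqref{eq:window} and periodicity. The contribution to the numerator is $O(L^{2\pi-9})$.

Both errors are $o(L^{-2})$, since $\pi>2$ and $2\pi<7$. This proves \eqref{eq:second-moment}. The other assertions follow from $\E[(Z_L-\vartheta_L)^2]=\Var(Z_L)+(\E[Z_L]-\vartheta_L)^2$.
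\end{proof}

\begin{corollary}[Battagliola and Peralta]\label{cor:main}
The bound \eqref{eq:main} holds. It also holds when the infimum is restricted to the kernels \eqref{eq:classical}.
\end{corollary}

\begin{proof}
Take $\vartheta_L=2\pi-L^{-1/2}$ in Theorem~\ref{thm:construction}. For the second assertion, apply Theorem~\ref{thm:finite}.
\end{proof}

\section{Sharpness of the constant}\label{sec:sharp}

The proof of \eqref{eq:main} is complete, and this section concerns the reverse inequality. We show that, after centering and rescaling, nearly optimal harmonic clocks have a band-limited subsequential limit.

\subsection{A growth bound independent of the damping}

For $x>0$, put $\sigma(x)=\sin(\min\{x,\pi\}/2)$. This function is Lipschitz with constant $1/2$ and satisfies
\begin{equation}\label{eq:sigma}
  \sigma(x)\leq\min\{1,x/2\},\qquad x/\sigma(x)\leq\max\{\pi,x\}.
\end{equation}
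The next lemma removes the damping by a reflection. It then uses the usual substitution for trigonometric polynomials on an arc and Bernstein's growth estimate; see \cite[Chapter~5]{BE} for background on both.

\begin{lemma}\label{lem:growth}
Let $F(z)=\e^{-\beta z}T(z)$, where $\beta>0$ and $T$ is a real trigonometric polynomial of degree at most $L$. If $|F|\leq1$ on $[0,\infty)$, then
\[
  |F(x+\ii y)|\leq\exp\!\left(\frac{2L\sinh(|y|/2)}{\sigma(x)}\right),
  \qquad x>0,\ y\in\R.
\]
\end{lemma}

\begin{proof}
The product $F(x+u)F(x-u)=\e^{-2\beta x}T(x+u)T(x-u)$ is an even trigonometric polynomial in $u$ of degree at most $2L$. Since $\cos u=1-2\sin^2(u/2)$, it equals $Q(\sin(u/2)/\sigma(x))$ for a polynomial $Q$ of degree at most $4L$. Taking real $|u|\leq\min\{x,\pi\}$ shows that $|Q|\leq1$ on $[-1,1]$.

By the maximum principle, the polynomial $w^{4L}Q((w+w^{-1})/2)$ has modulus at most one on the closed unit disc. At $w=-\ii\e^{-a}$ with $a\geq0$, this gives $|Q(\ii\sinh a)|\leq\e^{4La}$. Hence $|Q(\ii t)|\leq\e^{4Lt}$ for $t\geq0$. Finally take $u=\ii|y|$, where the product equals $|F(x+\ii y)|^2$.
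\end{proof}

\subsection{Band-limited limits}

We include a proof of Bohman's inequality \cite{Bohman,EGR} for completeness.

\begin{lemma}\label{lem:bohman}
Every band-limited random variable $X$ satisfies $\E[X^2]\geq\pi^2$.
\end{lemma}

\begin{proof}
We may assume $\E[X^2]<\infty$. The characteristic function $\psi$ of $X$ is then twice continuously differentiable, so $\psi$ and $\psi''$ vanish at every nonzero integer. Let $V\in[-\pi,\pi)$ be $X$ reduced modulo $2\pi$. The measures $A\mapsto\Pr(V\in A)$ and $A\mapsto\E[X^2;V\in A]$ have Fourier coefficients $\psi(k)$ and $-\psi''(k)$, so both are multiples of Lebesgue measure. Thus $V$ is uniform, and $\E[X^2]=\E[X^2\mid V]\geq V^2$ almost surely. The essential supremum of $V^2$ is $\pi^2$.
\end{proof}

\begin{theorem}[Sharp harmonic constant]\label{thm:sharp}
We have $(2L+1)^2\vH_L\to1$ as $L\to\infty$.
\end{theorem}

\begin{proof}
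Let $c=\liminf_L(2L+1)^2\vH_L$. By Corollary~\ref{cor:main}, $c$ is finite and it suffices to prove $c\geq1$. Along a subsequence, choose clocks $Y_L$ with densities in $\Hcal_L(\beta_L)$ such that $(2L+1)^2\SCV(Y_L)\to c$. Put
\[
  \mu_L=\E[Y_L],\qquad \sigma_L=\sigma(\mu_L),\qquad X_L=L(Y_L-\mu_L)/\sigma_L.
\]

We first bound $\mu_L$ using the period decomposition of \cite[Lemma~3]{BPfree}. Shifting by $2\pi$ multiplies the density of $Y_L$ by $q=\e^{-2\pi\beta_L}$. Hence $J=\lfloor Y_L/(2\pi)\rfloor$ is independent of $Y_L-2\pi J$, and $\Pr(J=j)=(1-q)q^j$. It follows that
\[
  \mu_L\leq\frac{2\pi}{1-q},\qquad \Var(Y_L)\geq\frac{4\pi^2q}{(1-q)^2}.
\]
Thus $q\leq\SCV(Y_L)\to0$, and \eqref{eq:sigma} gives $\mu_L/\sigma_L\leq2\pi+o(1)$. Consequently,
\[
  \E[X_L^2]=L^2\SCV(Y_L)\,\mu_L^2/\sigma_L^2\leq c\pi^2+o(1).
\]
Along a further subsequence, $X_L$ therefore converges in law to some $X$ with $\E[X^2]\leq c\pi^2$.

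It remains to show that $X$ is band-limited. By termwise integration, $\Pr(Y_L>z)$ agrees for $z\geq0$ with an entire function $F_L$ satisfying the assumptions of Lemma~\ref{lem:growth}. Set $G_L(\zeta)=F_L(\mu_L+\sigma_L\zeta/L)$. For $\zeta$ in a compact set and large $L$, the point $x=\mu_L+\sigma_L\Re\zeta/L$ is positive by \eqref{eq:sigma}, and $\sigma(x)/\sigma_L=1+O(1/L)$ by the Lipschitz bound. Lemma~\ref{lem:growth} now gives
\[
  |G_L(\zeta)|\leq\exp\{(1+o(1))|\Im\zeta|\},
\]
uniformly on compact sets. By Montel's theorem, a subsequence converges to an entire function $G$ with $|G(\zeta)|\leq\e^{|\Im\zeta|}$. For real $\xi$ and large $L$ we have $G_L(\xi)=\Pr(X_L>\xi)$, so $G$ is the survival function of $X$.

By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hormander}, an entire function bounded by $\e^{|\Im\zeta|}$ is the Fourier transform of a Schwartz distribution supported in $[-1,1]$. The same is then true of the density $-G'$ of $X$. By Fourier inversion and continuity, the characteristic function of $X$ vanishes outside $(-1,1)$. Lemma~\ref{lem:bohman} yields $\pi^2\leq\E[X^2]\leq c\pi^2$.
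\end{proof}

\section{Discussion}\label{sec:discussion}

The upper and lower bounds give the same explanation of the constant. On the scale $1/L$, a nearly optimal harmonic clock behaves like a band-limited law, whose least variance is $\pi^2$, and its mean can approach one full period. The resulting SCV is $(\pi/L)^2/(2\pi)^2\sim N^{-2}$. For ME laws of order at most $N$ with only real poles, the least SCV is asymptotic to $\pi^2/N^2$ \cite{BPreal}. Theorem~\ref{thm:sharp} therefore shows that the harmonic family gains an asymptotic factor of exactly $\pi^2$ over that class. It gives no lower bound for ME laws with arbitrary complex poles.

The choices of $\varepsilon$, $\eta$ and $\beta$ in Section~\ref{sec:large} were made to keep the proof short. The coefficients of $K_L$ are explicit integrals, and we make no claim about its performance at moderate orders. Theorem~\ref{thm:sharp} shows that the scaled values well below one computed in \cite[Section~5]{BP} cannot persist as $L\to\infty$. Since it provides no rate of convergence, it does not test any individual value.

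\end{document}
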